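# The Normalized Maximum Likelihood for the Lasso: An Isolated Tractable Case and Tight Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normalized Maximum Likelihood (NML) codelength has recently been extended to non-smooth estimators such as the Lasso, together with samplers whose cost per step is polynomial. We determine how accurately any polynomial-time algorithm can evaluate it. For the Gaussian Lasso with $N$ observations, penalty $\lambda$, noise variance $\sigma^2$ and coefficient range $[-R,R]$, the answer is governed by $\tau=R\lambda/\sigma^2$. Unless NP = RP, the optimal additive error has order $N\log(1+(\tau-1)^2)$, with absolute constants, for every $\tau>0$. A fully polynomial randomized approximation scheme therefore exists at $\tau=1$ and at no other value. Hardness persists for square, sparse, standardized designs with bounded condition number. We also show that the tractable window around $\tau=1$ has width $N^{-1/2+o(1)}$. The lower bounds come from convex bodies on which an arbitrarily small mismatch between range and penalty, of either sign, breaks the symmetry of the NML distribution.

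**Index Terms:** Minimum Description Length, Normalized Maximum Likelihood, stochastic complexity, Lasso, hardness of approximation, log-concave measures.

## I. Introduction

The Minimum Description Length (MDL) principle compares models by the length of the codes they assign to the data. Its standard code is the Normalized Maximum Likelihood (NML) code [1], [2], whose main computational cost is a normalizing integral over all datasets. Following [3], we call this integral the *stochastic complexity*.

Suzuki et al. [4] used the coarea formula to write the integral in terms of the level sets of the estimator. Lau and Choi [3] carried this over to regular non-smooth estimators, with the Lasso as their main example. Their level-set sampler costs $O((N+k)^3)$ per step when $k$ variables are active, and they later reduced this to $O(k^3+N^2k)$ [5]. For $\ell_1$ penalties, Miyaguchi and Yamanishi obtained analytic upper bounds on the related luckiness NML [6], [7]. For Gaussian models with a convex constraint, Mourtada expressed the integral through intrinsic volumes [8].

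None of these results determines the total cost of reaching a prescribed accuracy. The closest hardness results we know concern the *search* for a best model [9] or a best Lasso penalty [10], and not the evaluation of one codelength.

In this work, we settle the worst-case question for the Lasso. Put

$$\tau=\frac{R\lambda}{\sigma^2},\qquad \Delta(\tau)=\log\bigl(1+(\tau-1)^2\bigr).$$

Our contributions are:

1. We estimate the codelength within $2N\Delta(\tau)+\epsilon$ in randomized polynomial time, for every design (Theorem 1).
2. We prove that error $cN\Delta(\tau)$ is NP-hard for every $\tau\ne1$, where $c>0$ is absolute. Error linear in $N$ stays hard on square, sparse, standardized designs with bounded condition number (Theorem 2). Unless NP = RP, no refinement of [3], [5] can avoid this error in polynomial time.
3. For $|\tau-1|\approx N^{-\alpha}$, we show that the threshold is $\alpha=1/2$ and that below it the optimal error exponent is $1-2\alpha$ (Theorem 3).
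4. We show that the contribution of one prescribed active set is hard to approximate even at $\tau=1$ (Proposition 4).

**Notation and Conventions:** The design $X\in\mathbb R^{N\times P}$ has columns $X_j$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_n$ for the unit ball, $\Pi_Q$ for the projection onto a closed convex set $Q$, and $h_Q$ for its support function. Logarithms are natural. Inputs are rational, and randomized algorithms succeed with probability at least $3/4$. NP-hardness refers to polynomial-time Turing reductions.

## II. A Polyhedral Framework for the Lasso NML

### A. The Stochastic Complexity and Its Face Expansion

Let $p(y\mid\beta)$ be the density of $\mathcal N(X\beta,\sigma^2I)$, and let $\hat\beta(y)$ minimize $\frac12|y-X\beta|^2+\lambda\|\beta\|_1$. As in [3], the stochastic complexity with luckiness function $v$ is

$$C=\int_{\mathbb R^N}p(y\mid\hat\beta(y))\,v(\hat\beta(y))\,dy .$$

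Apart from $\log C$, the codelength requires only one Lasso fit. For $v\equiv1$ and $X\neq0$ the integral diverges. We therefore take

$$v(\beta)=\prod_j v_0(\beta_j),\qquad v_0\ge0\text{ even},\quad v_0(0)=1,\quad R=\int_0^\infty v_0\in(0,\infty).$$

The indicator of $[-R,R]$ gives a compact parameter domain, as required in [3]. The *Laplace luckiness* $v_0(b)=e^{-|b|/R}$ gives, at $\tau=1$, the luckiness NML of [2], [6].

Let $Q(X)=\{r:\|X^\top r\|_\infty\le1\}$. For $s\in\{-1,0,1\}^P$ with support $S$, define

$$F_s=\{r\in\lambda Q(X):\langle X_j,r\rangle=\lambda s_j\text{ for }j\in S\}.$$

By the optimality conditions, $\beta$ is a Lasso solution exactly when $y-X\beta\in F_{\operatorname{sign}\beta}$. The residual is always $r=\Pi_{\lambda Q(X)}y$ [11], and $\lambda\|\hat\beta\|_1=\langle r,y-r\rangle$.

**Definition 1 (Regular Design).** $X$ is *regular* if, for every $r\in Q(X)$, the columns with $|\langle X_j,r\rangle|=1$ are linearly independent.

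For a regular design, $\hat\beta$ is unique, continuous and piecewise affine, and its active coordinates have a Jacobian of full rank. This is the regular non-smooth setting of [3].

**Proposition 1 (Face Expansion).** *For regular $X$,*

$$C=(2\pi\sigma^2)^{-N/2}\sum_{s:\,F_s\neq\emptyset}R^{|S|}\sqrt{\det X_S^\top X_S}\int_{F_s}e^{-|r|^2/2\sigma^2}\,d\mathcal H^{N-|S|}(r).\tag{1}$$

*Proof.* The data with $\operatorname{sign}\hat\beta=s$ are parametrized bijectively by $y=r+X_S\beta_S$, where $r\in F_s$ and $\beta_S$ ranges over an open orthant. Since $F_s$ lies in a translate of $(\operatorname{span}X_S)^\perp$, the Jacobian is $\sqrt{\det X_S^\top X_S}$. The integral of $v$ over the orthant is $R^{|S|}$. ∎

This is the coarea formula of [3] written out for the Lasso, and the same change of variables appears in [12]. It shows that $C$ depends on $v_0$ only through $R$. For irregular designs we always use the Laplace luckiness, for which $C$ does not depend on the choice of Lasso solution.

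### B. A Scale-Free Potential

A *body* is a closed convex set $Q=-Q$ with $0$ in its interior. It may be unbounded. With $r=\Pi_Qy$, define

$$U_\tau^Q(y)=\frac\tau2|r|^2+\langle r,y-r\rangle,\qquad W_\tau(Q)=\int e^{-U_\tau^Q},$$

and let $\pi_\tau^Q$ be the probability measure with density $e^{-U_\tau^Q}/W_\tau(Q)$. Using the Laplace luckiness and rescaling $y$ by $\sqrt{R\lambda}$ gives

$$C=(\tau/2\pi)^{N/2}\,W_\tau\bigl(\sqrt{\lambda/R}\;Q(X)\bigr).\tag{2}$$

We have $\langle r,y-r\rangle=h_Q(y-r)\ge0$ and

$$U_1^Q(y)=\max_{q\in Q}\Bigl\{\langle q,y\rangle-\frac{|q|^2}2\Bigr\}=\frac{|y|^2-\operatorname{dist}(y,Q)^2}{2},\qquad U_\tau^Q=U_1^Q+\frac{\tau-1}2|r|^2.\tag{3}$$

Thus $U_1^Q$ is convex, has gradient $r$, and increases with $Q$. If $Q$ contains the centered ball of radius $\rho_0$, then

$$U_\tau^Q(y)\ge\min(\tau,1)\,(\rho_0|y|-\rho_0^2/2).\tag{4}$$

Products of bodies give product measures. Finally, suppose $Q$ is a polyhedron with faces $F$ and normal cones $\mathcal N_F$. The orthogonal sums $\operatorname{relint}F+\mathcal N_F$ partition the space, so for $f\ge0$,

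$$\int f(r)e^{-U_\tau^Q(y)}dy=\sum_F\int_Ff(r)e^{-\tau|r|^2/2}dr\int_{\mathcal N_F}e^{-h_Q(z)}dz.\tag{5}$$

Each integral on the right uses the Hausdorff measure of the appropriate dimension. The same decomposition in the original coordinates shows that, for every design, $C$ is a polynomial in $R$ of degree at most $N$ with nonnegative coefficients.

## III. Polynomial-Time Approximation

### A. Comparison with Log-Concave Integrals

The first lemma adapts the Prékopa–Leindler argument of Maurey [13] and Bobkov–Ledoux [14] to the law of the residual.

**Lemma 1 (Expansion at $\tau=1$).** *Let $Q\subseteq\mathbb R^N$ be a body, and let $D=\mathbb E|r|^2$ under $\pi_1^Q$. Then $D\le N$, and for all $\tau>0$,*

$$\frac{1-\tau}{2}D\le\log\frac{W_\tau(Q)}{W_1(Q)}\le\frac{1-\tau}{2\tau}D .$$

*Proof.* The map $r=\nabla U_1$ is 1-Lipschitz, so integration by parts gives $D=\mathbb E\operatorname{div}r\le N$. Put $\psi(r)=\frac{1-\tau}2|r|^2$. Then $W_\tau/W_1=\mathbb Ee^{\psi}$, and Jensen's inequality gives the lower bound.

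For the upper bound, let $y,y'$ have projections $r,r'$, and let $0<t<1$. Strong concavity in (3) gives

$$U_1(y)\ge\langle q,y\rangle-\tfrac12|q|^2+\tfrac12|q-r|^2\qquad(q\in Q).$$

Apply this to $y$ and $y'$ with $q=\Pi_Q(ty+(1-t)y')$ and average. This yields

$$tU_1(y)+(1-t)U_1(y')\ge U_1(ty+(1-t)y')+\tfrac{t(1-t)}2|r-r'|^2 .$$

Moreover, $\frac12|r-r'|^2-\psi(r)+\psi(r')/\tau=|\tau r-r'|^2/(2\tau)\ge0$. The Prékopa–Leindler inequality for $e^{-U_1+(1-t)\psi}$, $e^{-U_1-t\psi/\tau}$ and $e^{-U_1}$ therefore gives

$$\bigl(\mathbb Ee^{(1-t)\psi}\bigr)^t\bigl(\mathbb Ee^{-t\psi/\tau}\bigr)^{1-t}\le1 .$$

By Jensen's inequality in the second factor, $\mathbb Ee^{(1-t)\psi}\le e^{(1-t)\mathbb E\psi/\tau}$. Let $t\to0$ and apply Fatou's lemma. ∎

**Lemma 2 (Convex Surrogate).** *For $\tau\le1$, the convex function $V(y)=\min_{q\in Q}\{\frac\tau2|q|^2+h_Q(y-q)\}$ satisfies $U_\tau(\frac25y)\le V(y)\le U_\tau(y)$. Hence*

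$$(2/5)^N\int e^{-V}\le W_\tau(Q)\le\int e^{-V}.$$

*Proof.* The choice $q=\Pi_Qy$ gives $V\le U_\tau$. Now let $q$ be the minimizer and put $w=y-q$. Write $\frac25y=r+z$ with $r=\Pi_Q(\frac25y)$, and set $u=r-\frac25q=\frac25w-z$. Since $r,\pm q\in Q$, we have $\langle u,z\rangle\ge\frac35h_Q(z)$ and $\langle u,w\rangle\le\frac75h_Q(w)$. Thus

$$|u|^2+\tfrac35h_Q(z)\le\tfrac25\langle u,w\rangle\le\tfrac{14}{25}h_Q(w).$$

Convexity gives $|r|^2\le\frac25|q|^2+\frac53|u|^2$. Therefore

$$U_\tau(\tfrac25y)\le\tfrac\tau2|q|^2+\tfrac53\bigl(|u|^2+\tfrac35h_Q(z)\bigr)\le\tfrac\tau2|q|^2+\tfrac{14}{15}h_Q(w)\le V(y).\qquad∎$$

### B. The Algorithm

We use the following standard result [15], [16]. Let $V\geq 0$ be convex and computable to any precision in polynomial time, with $2^{-b}|y|-1\le V(y)\le|y|^2/2$. Then, in randomized time polynomial in $N$, $b$ and $1/\epsilon$, one can estimate $\int e^{-V}$ within a factor $1+\epsilon$ and sample from the normalized density within total variation $\epsilon$.

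For the polyhedron in (2), both $U_1$ and the surrogate of Lemma 2 are values of convex quadratic programs, so they are computable in polynomial time [17]. By (3), (4) and Lemma 2, they satisfy the growth condition with $b$ polynomial in the input length.

**Theorem 1 (Upper Bounds).** *Given $X,\lambda,R,\sigma^2$ and $\epsilon\in(0,1)$, a randomized algorithm can estimate $\log C$:*

*(a) within $2N\Delta(\tau)+\epsilon$, in time polynomial in the input length and $1/\epsilon$;*

*(b) within $\epsilon$, in time $e^{O(N(\tau-1)^2)}$ times such a polynomial, if $|\tau-1|\le1/4$.*

*Proof.* By (2), it suffices to estimate $\log W_\tau$. The case $\tau=1$ is a direct application of the result just quoted. Below, approximate samples from $\pi_1$ are taken accurate enough to be coupled with exact ones with high probability.

*1. The Range $2/5\le\tau\le2$.* Lemma 1 at the parameter $1-1/(2N)$ gives $\mathbb Ee^{|r|^2/4N}\le e^{1/2}$. So $\mathbb E|r|^4=O(N^2)$, and a sample mean estimates $D$ to accuracy $\epsilon/2$ in polynomial time. By Lemma 1, the quantity $\log W_1+\frac{1-\tau^2}{4\tau}D$ is within $\frac{(\tau-1)^2}{4\tau}N\le N\Delta(\tau)$ of $\log W_\tau$.

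*2. The Range $\tau<2/5$.* Estimate $\int e^{-V}$ and take the midpoint of the logarithmic bounds in Lemma 2. The midpoint has error at most $\frac N2\log\frac52\le2N\Delta(\tau)$.

*3. The Range $\tau>2$.* As a polynomial in $R$, the stochastic complexity satisfies $C(R/\tau)\le C(R)\le\tau^NC(R/\tau)$. The value $C(R/\tau)$ is an instance with parameter $1$. The midpoint has error at most $\frac N2\log\tau\le N\Delta(\tau)$.

*4. Importance Sampling.* For (b), put $t=1-\tau$ and $Z=e^{t|r|^2/2}$, so that $\mathbb EZ=W_\tau/W_1$. Lemma 1 gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\exp\Bigl(\frac{tD}{1-2t}-tD\Bigr)\le e^{4Nt^2}.$$

By Chebyshev's inequality, $O(e^{4Nt^2}/\epsilon^2)$ samples suffice. ∎

## IV. Matching Lower Bounds

We build a gadget with two phases and couple copies of it along a graph. This overall plan is familiar from spin systems [18], [19]. Here the gadget must come from a convex estimator, work on both sides of $\tau=1$, and have dimension $O((\tau-1)^{-2})$ as $\tau\to1$.

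### A. Switches and the Reduction from Max-Cut

Max-Cut is APX-hard on graphs of maximum degree three [20]. Thus there is $\gamma\in(0,1)$ for which it is NP-hard to estimate the maximum cut $\operatorname{mc}(G)$ of such a graph within $\gamma m$, where $m$ is the number of vertices.

Let $G$ have adjacency matrix $A$, degrees $d_v$ and $e(G)$ edges. For $0<\theta\le1/20$, let $M$ be the $m\times m$ matrix with columns

$$Me_v=\frac{(1-d_v\theta^2)e_v-2\theta Ae_v}{1+d_v\theta^2}.$$

These are unit vectors, and the singular values of $M$ lie in $[1/2,2]$. Since $M=I-2\theta A+O(\theta^2)$ in operator norm, there is an absolute constant $c_0$ with

$$(M^\top M)^{-1}=I+4\theta A+\Xi,\qquad\|\Xi\|\le c_0\theta^2.\tag{6}$$

Fix a rational $\theta\le\min(1/20,\gamma/c_0)$, and fix the absolute constants

$$\delta=\gamma/10,\qquad\Lambda_0=\lceil2/(\gamma\theta)\rceil,\qquad T=\lceil e^{\Lambda_0}\rceil .$$

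**Definition 2 (Switch).** Let $L>0$ and $\Lambda=\tau L^2\ge\Lambda_0$. A body $Q$ is a *switch of strength $\Lambda$* if, under $\pi_\tau^Q$, the first coordinate $x$ of the residual satisfies

$$\mathbb P\bigl(\bigl||x|-L\bigr|<\delta L\bigr)>\tfrac12,\qquad\mathbb E\,e^{\tau(x^2-L^2)_+}<2 .$$

The second condition is automatic when $|x|\le L$ on $Q$.

Given a matrix $X_0$, let $X_\emptyset$ be block diagonal with $m$ copies of $X_0$. Let $\tilde M$ act as $M$ on the first coordinates of the $m$ blocks and as the identity on all other coordinates. Put $X_G=\tilde MX_\emptyset$.

**Proposition 2 (Reduction).** *If $Q(X_0)$ is a switch of strength $\Lambda$, then*

$$\Bigl|\log\frac{W_\tau(Q(X_G))}{W_\tau(Q(X_\emptyset))}-4\theta\Lambda\bigl(2\operatorname{mc}(G)-e(G)\bigr)\Bigr|\le5.5\,\gamma\theta\Lambda m .$$

*Hence estimates of the two values of $\log W_\tau$, each within $\gamma\theta\Lambda m$, determine $\operatorname{mc}(G)$ within $\gamma m$.*

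*Proof.*

*1. Removing the Jacobians.* We have $Q(X_G)=BQ(X_\emptyset)$ with $B=\tilde M^{-\top}$. Faces transform by $B$, normal cones transform by $B^{-\top}$, and $h_{BQ}(B^{-\top}z)=h_Q(z)$. Each of the two maps has at most $m$ singular values different from $1$, all in $[1/2,2]$. So each changes volume in any subspace by a factor in $[2^{-m},2^m]$.

By (5) and (6), the logarithm in the statement is therefore within $m\log4$ of

$$\Psi=\log\mathbb E\exp\Bigl(4\theta\tau\,\Phi(x)-\frac\tau2x^\top\Xi x\Bigr),\qquad\Phi(x)=-\sum_{uv\text{ edge}}x_ux_v .$$

Here $x_1,\dots,x_m$ are independent copies of the switch coordinate. Since $\Phi$ is multi-affine, its maximum on $[-1,1]^m$ is $\Phi^*=2\operatorname{mc}(G)-e(G)$.

*2. Upper Bound.* Let $\xi_v=(x_v^2-L^2)_+$. Clipping the coordinates to $[-L,L]$ changes $x_ux_v$ by at most $\xi_u+\xi_v$. Thus $\Phi(x)\le L^2\Phi^*+3\sum\xi_v$ and $|x|^2\le mL^2+\sum\xi_v$. As $12\theta+c_0\theta^2/2\le1$, Definition 2 gives

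$$\Psi\le4\theta\Lambda\Phi^*+\tfrac12c_0\theta^2\Lambda m+m\log2 .$$

*3. Lower Bound.* Let $s\in\{\pm1\}^m$ be an optimal cut. Each $x_v$ is symmetric, so with probability at least $4^{-m}$ we have $|x_v-Ls_v|<\delta L$ for all $v$. On this event, $\Phi(x)\ge L^2(\Phi^*-4.5\,\delta m)$ and $|x|^2\le4mL^2$. Hence

$$\Psi\ge4\theta\Lambda\Phi^*-(18\theta\delta+2c_0\theta^2)\Lambda m-m\log4 .$$

Since $\gamma\theta\Lambda\ge2$, the total error is at most $(1.8+2+\log4)\gamma\theta\Lambda m<5.5\,\gamma\theta\Lambda m$. ∎

### B. A Convex Body That Breaks Symmetry

Let $K_i\subset\mathbb R^{n_i}$, $i=1,2$, be bounded bodies. Let $a_1,a_2>\eta>0$ and $L\ge1$. Define

$$K(t)=(a_1+\eta t)K_1\times(a_2-\eta t)K_2,\qquad Q=\bigcup_{0\le t\le1}[-L(1-t),L(1-t)]\times K(t).\tag{7}$$

All radii are affine in $t$, so $Q$ is a bounded body. It acts as a lever: moving the first coordinate away from zero shrinks one block of the residual and lets the other grow. The net change in $|r|^2$ can be given either sign, and by (3) it enters the potential with coefficient $(\tau-1)/2$.

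For $w\in\mathbb R^{n_1+n_2}$, put

$$\phi_w(t)=U_1^{K(t)}(w),\qquad g_w(t)=\frac{\tau-1}2\,|\Pi_{K(t)}w|^2,\qquad\mu=\pi_\tau^{K(0)} .$$

By (3), $\phi_w$ is a partial maximum of a concave function over a convex set, so it is concave.

**Lemma 3 (Lever).** *Let $H>1/\delta$ and $\kappa>0$, and let $\Omega$ be a set with $\mu(\Omega)>0$. Assume:*

1. *$|g_w(t)-g_w(0)|\le Ht$ for all $w$ and $t$;*
2. *$g_w(t)-g_w(0)\ge\kappa t$ for $w\in\Omega$;*
3. *for $w\in\Omega$, $\phi_w$ is $C^1$, $0<\phi_w'\le H$, and $\phi_w'(0)-\phi_w'(1)\le2$.*

*Then, under $\pi_\tau^Q$ and with $\Lambda=\tau L^2$,*

$$\frac{\mathbb P(|x|\le(1-\delta)L)}{\mathbb P(|x|>(1-\delta)L)}\le2H^2e^{\Lambda/2+3}\Bigl(e^{-\kappa\delta}+e^{2H}\frac{\mu(\Omega^c)}{\mu(\Omega)}\Bigr).\tag{8}$$

*In particular, $Q$ is a switch if $\Lambda\ge\Lambda_0$ and the right side is less than $1$.*

*Proof.* Write $y=(y_0,w)$. By symmetry we may restrict to $y_0\ge0$. The projection onto $Q$ is the projection onto a nearest member of the union (7). Thus $r=(x,\Pi_{K(t)}w)$ with $x=\min(y_0,L(1-t))$, where $t$ maximizes

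$$\phi_w(t)-\tfrac12\bigl(y_0-L(1-t)\bigr)_+^2.\tag{9}$$

For this $t$,

$$U_\tau^Q(y)=\tfrac\tau2x^2+x(y_0-x)+\phi_w(t)+g_w(t).$$

*1. Typical Values of $w$.* Let $w\in\Omega$ and define $Y(t)=L(1-t)+\phi_w'(t)/L$. This function is continuous and strictly decreasing, and the derivative of (9) has the sign of $Y(t)-y_0$. Consequently:

- $t=1$ for $y_0\le Y(1)$;
- $t=Y^{-1}(y_0)$ for $Y(1)\le y_0\le Y(0)$;
- $t=0$ and $x=L$ for $y_0\ge Y(0)$.

In the first two cases, $x=L(1-t)$ and $x(y_0-x)=(1-t)\phi_w'(t)$. Concavity and assumption 3 give

$$0\le\phi_w(t)+(1-t)\phi_w'(t)-\phi_w(1)\le2 .$$

With $b(w)=\phi_w(1)+g_w(0)$, it follows that

$$b(w)+\kappa t\le U_\tau^Q(y)\le b(w)+\Lambda/2+2+Ht\qquad(0\le y_0\le Y(0)).$$

The event $x\le(1-\delta)L$ requires $t\ge\delta$ and $y_0\le Y(0)\le2LH$. Its unnormalized mass over $\Omega$ is therefore at most

$$2LHe^{-\kappa\delta}\int_\Omega e^{-b}.\tag{10}$$

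The interval $[Y(1/H),Y(0)]$ has length at least $L/H$, and on it $t\le1/H<\delta$. So the event $x>(1-\delta)L$ has mass at least

$$\frac LHe^{-\Lambda/2-3}\int_\Omega e^{-b}.\tag{11}$$

*2. Atypical Values of $w$.* Since $Q\supseteq[-L,L]\times K(0)$, monotonicity of $U_1$ gives

$$U_1^Q(y)\ge\tfrac12\min(y_0,L)^2+L(y_0-L)_++\phi_w(0).$$

Add $\frac{\tau-1}2x^2+g_w(t)$, and use $x\le\min(y_0,L)$ and assumption 1. This yields

$$U_\tau^Q(y)\ge L(y_0-L)_++U_\tau^{K(0)}(w)-H .$$

Hence the total mass over $\Omega^c$ is at most

$$2Le^H\,W_\tau(K(0))\,\mu(\Omega^c).\tag{12}$$

*3. Conclusion.* On $\Omega$ we have $b\le U_\tau^{K(0)}+H$, so $\int_\Omega e^{-b}\ge e^{-H}W_\tau(K(0))\mu(\Omega)$. Dividing the sum of (10) and (12) by (11) proves (8). ∎

**Proposition 3 (Efficient Switches).** *There is an absolute $c_1>0$ such that, for every $\tau\ne1$, some bounded switch $Q\subset\mathbb R^d$ has integer strength $\Lambda\ge c_1d\,\Delta(\tau)$.*

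*Proof.*

*1. Large $\tau$.* For $\tau\ge T$, take $\Lambda=\lfloor\log\tau\rfloor$ and $Q=[-L,L]$ with $L=\sqrt{\Lambda/\tau}$. The event $|x|<L$ has mass at most $\sqrt{2\pi/\tau}$. The event $|x|=L$ has mass $2e^{-\Lambda/2}/L\ge2/\sqrt{\log\tau}$, which is larger. So $Q$ is a switch, with $d=1$ and $\Lambda\ge\Delta(\tau)/4$.

*2. Parameters for $\tau<T$.* Let $\kappa\ge2T$ be a large integer, to be fixed independently of $\tau$. Put $a=\lceil\kappa/|\tau-1|\rceil+1$, so that

$$|\tau-1|(a-1)\ge\kappa,\qquad|\tau-1|a\le2\kappa,\qquad\kappa\le Ta .$$

Set $(a_1,a_2)=(2a,a)$ if $\tau>1$, and $(a_1,a_2)=(a,2a)$ if $\tau<1$. Define

$$\bar\rho_1=a_1+11\kappa,\qquad\bar\rho_2=a_2+8\kappa,\qquad n_i=a_i\bar\rho_i+1 .$$

Use (7) with $K_i=\mathbb B_{n_i}$, $\eta=1$ and $L=\sqrt{T/\tau}$, so that $\Lambda=T$. Let $\rho_i$ be the norm of the $i$th block of $w$, and take

$$\Omega=\{|\rho_i-\bar\rho_i|\le\kappa,\ i=1,2\},\qquad H=5\kappa .$$

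*3. The Assumptions of Lemma 3.* We have

$$g_w(t)=\tfrac{\tau-1}2\bigl[\min(\rho_1,a_1+t)^2+\min(\rho_2,a_2-t)^2\bigr].$$

The two terms move in opposite directions, so $|g_w'|\le|\tau-1|(2a+1)\le H$ almost everywhere. On $\Omega$,

$$g_w(t)-g_w(0)=(\tau-1)\bigl((a_1-a_2)t+t^2\bigr)\ge|\tau-1|(a-1)t\ge\kappa t,$$

$$\phi_w'(t)=(\rho_1-a_1)-(\rho_2-a_2)-2t\in[\kappa-2,\,5\kappa].$$

All three assumptions hold.

*4. The Probability of $\Omega$.* Under $\mu$, the log-density $f$ of $\rho_i$ is continuous on $(0,\infty)$. For $\rho<a_i$,

$$f'(\rho)=a_i\bar\rho_i/\rho-\tau\rho\ge\bar\rho_i-\tau a_i\ge4\kappa .$$

For $\rho>a_i$ we have $f'(\rho)=a_i(\bar\rho_i-\rho)/\rho$. If in addition $|\rho-\bar\rho_i|\ge\kappa/2$, then

$$|f'(\rho)|\ge\frac{a_i\kappa/2}{\bar\rho_i+\kappa/2}\ge\frac{\kappa}{25T}.$$

Shift each of the two tails $|\rho-\bar\rho_i|>\kappa$ toward $\bar\rho_i$ by $\kappa/2$. The images are disjoint, and the density grows by a factor of at least $e^{\kappa^2/(50T)}$. Hence $\mu(\Omega^c)\le2e^{-\kappa^2/(50T)}$.

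*5. Conclusion.* For large $\kappa$, the right side of (8) is at most

$$50\kappa^2e^{T/2+3}\bigl(e^{-\kappa\delta}+4e^{10\kappa-\kappa^2/(50T)}\bigr).$$

Fix an absolute $\kappa>1/\delta$ for which this is less than $1$. Then $Q$ is a switch of dimension $d=1+n_1+n_2=O(a^2)=O((\tau-1)^{-2})$, with absolute constants. Since $\Delta(\tau)\le(\tau-1)^2$, the claim follows. ∎

### C. From Convex Bodies to Regular Designs

For compact $\mathcal A\subset\mathbb R^d$, write $Q(\mathcal A)=\{r:|\langle u,r\rangle|\le1\text{ for all }u\in\mathcal A\}$. Every body has this form, with $\mathcal A$ its polar. A finite $\mathcal A$ is the set of columns of a design.

**Lemma 4 (Stability).** *Let $Q(\mathcal A)$ be a switch, with $e_1/\ell\in\mathcal A$ for some $\ell>0$. If a compact set $\mathcal A'\ni e_1/\ell$ is close enough to $\mathcal A$ in Hausdorff distance, then $Q(\mathcal A')$ is a switch of the same strength.*

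*Proof.* Let $\mathcal A_j\to\mathcal A$, with $e_1/\ell\in\mathcal A_j$, and fix $y$. The projections of $y$ onto $Q(\mathcal A_j)$ are bounded, and their limit points lie in $Q(\mathcal A)$. Every point of $Q(\mathcal A)$ is a limit of multiples of itself lying in $Q(\mathcal A_j)$. So the projections converge to $\Pi_{Q(\mathcal A)}y$.

The bodies contain a common ball. By (4) and dominated convergence, the law of $x$ converges weakly. The event in Definition 2 is open and $|x|\le\ell$ throughout, so both strict inequalities persist. ∎

**Theorem 2 (Lower Bounds).**

*(a) There is an absolute $c>0$ with the following property. For any fixed rational $\lambda,R,\sigma^2>0$ with $\tau\ne1$, it is NP-hard to estimate $\log C$ within $cN\Delta(\tau)$ on regular designs.*

*(b) For every rational $\tau\ne1$ there are $c_\tau>0$ and fixed $\lambda,R,\sigma^2$ with $R\lambda/\sigma^2=\tau$ for which error $c_\tau N$ is NP-hard on square designs with unit columns. The condition number, and the number of nonzero entries in each row and column, are bounded in terms of $\tau$ alone.*

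*Proof.* We prove (a) here and (b) in Appendix A.

Take the switch of Proposition 3 and its polar $\mathcal A$. Let $\Gamma=\sqrt{R/\lambda}\,\mathbb Q^d$. The switch is bounded, so $e_1/\ell\in\mathcal A\cap\Gamma$ for a suitable $\ell$. Choose a fine finite net of $\mathcal A$ containing this point.

Perturb the other points of the net into $\Gamma$ one at a time, avoiding finitely many proper affine subspaces at each step. We can thus arrange that any $d+1$ or fewer of the points, with arbitrary signs, are affinely independent. Let $X_0$ have these points as columns. By Lemma 4, $Q(X_0)$ is a switch of strength $\Lambda$.

The design $X_0$ is regular. Otherwise, some signed columns with $\langle s_jX_j,r\rangle=1$ would form a minimal linearly dependent set, of size at most $d+1$. Pairing the dependence with $r$ shows that its coefficients sum to zero, which contradicts affine independence.

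Regularity is preserved by block diagonal sums and by invertible row operations. So $\sqrt{\lambda/R}\,X_G$ and $\sqrt{\lambda/R}\,X_\emptyset$ are regular rational designs with $N=md$ rows. Since $X_0$ does not depend on $G$, they are computable in polynomial time. By (2) and Proposition 2, it is NP-hard to achieve error

$$\gamma\theta\Lambda m\ge\gamma\theta c_1\,N\Delta(\tau).\qquad∎$$

**Corollary 1 (Dichotomy).** *Assume NP ≠ RP, and fix rational $\lambda,R,\sigma^2>0$. On regular designs, $C$ has a fully polynomial randomized approximation scheme if and only if $R\lambda=\sigma^2$. Otherwise, the optimal additive error for $\log C$ in randomized polynomial time is $\Theta(N\Delta(\tau))$, with absolute constants.*

**Remark 1 (Location of the Obstruction).** Every level set of a regular Lasso is a convex polyhedron, so each inner integral in (1) is log-concave. The reduction encodes the graph in the relative weights of the faces, that is, in the outer integral of the coarea formula. A faster sampler on individual level sets does not address this.

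## V. Refinements and Discussion

### A. The Critical Window

In Theorem 2(a), the ratio $P/N$ is a constant that may grow very quickly as $\tau\to1$. Replacing balls by cubes gives explicit designs of polynomial size, which allows $\tau$ to vary with $N$.

**Theorem 3 (Width of the Tractable Window).** *Fix a rational $\alpha>0$ and a sign. Consider arbitrary designs with $N\ge2$, the Laplace luckiness, and $\tau=1\pm1/\lceil N^\alpha\rceil$.*

*(a) If $\alpha\ge1/2$, then $C$ has a fully polynomial randomized approximation scheme for $N\geq16$.*

*(b) If $\alpha<1/2$, then error $O(N^{1-2\alpha})$ in $\log C$ is attainable in randomized polynomial time, while error $N^\omega$ is NP-hard for every $\omega<1-2\alpha$.*

The algorithmic statements follow from Theorem 1. The hardness statement is proved in Appendix B.

### B. A Prescribed Active Set

The framework of [3] also works on a single active manifold. Let $X$ be an invertible $k\times k$ matrix, and let $C_{\rm full}$ be the part of (1) in which all variables are active. Each $F_s$ is then the point $\lambda X^{-\top}s$, so

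$$C_{\rm full}=\frac{(2R)^k|\det X|}{(2\pi\sigma^2)^{k/2}}\cdot2^{-k}\sum_{s\in\{\pm1\}^k}\exp\Bigl(-\frac{\lambda^2}{2\sigma^2}s^\top(X^\top X)^{-1}s\Bigr).\tag{13}$$

The first factor is the classical Fisher-information approximation for the box. The finite-sample correction is an Ising partition function.

**Proposition 4 (One Active Set).** *If $\lambda^2/\sigma^2\ge\Lambda_0$, then for every $R$ it is NP-hard to estimate $\log C_{\rm full}$ within $\gamma\theta k\lambda^2/\sigma^2$. This holds for designs with unit columns and condition number at most $4$.*

*Proof.* Take $X=M$, $k=m$ and $\Lambda=\lambda^2/\sigma^2$. By (6), the exponent in (13) is within $\gamma\theta\Lambda m/2$ of $-\Lambda m/2+4\theta\Lambda\Phi(s)$. The logarithm of the average is within $m\log2\le\gamma\theta\Lambda m/2$ of the largest exponent. The first factor is computable, so the stated accuracy determines $\operatorname{mc}(G)$ within $\gamma m$. ∎

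**Remark 2 (Scope).** These are worst-case results, and their constants are not of practical size. They are consistent with the per-step costs in [3], [5], and they say nothing about the random designs used in the experiments of [3]. The designs in Theorem 3 are not claimed to be regular.

## VI. Conclusion

We determined, up to absolute constants, the accuracy with which the Lasso NML codelength can be computed in polynomial time, assuming NP ≠ RP. For a fixed coefficient range and noise level, exactly one penalty admits an approximation scheme on all regular designs. If the range is instead tied to the penalty by $R=\sigma^2/\lambda$, every penalty does. It remains open whether values $\tau\ne1$ are tractable for typical random designs.

## References

[1] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[2] P. D. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

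[3] T. Lau and G. P. T. Choi, "The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling," arXiv:2605.24477, 2026.

[4] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv preprint, 2024.

[5] T. Lau and G. P. T. Choi, "Exact Schur–Sylvester dimensionality reductions for non-smooth stochastic complexity and manifold sampling," arXiv:2606.23867, 2026.

[6] K. Miyaguchi and K. Yamanishi, "High-dimensional penalty selection via minimum description length principle," arXiv:1804.09904, 2018.

[7] K. Miyaguchi and K. Yamanishi, "Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity," arXiv:1810.03825, 2018.

[8] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

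[9] M. Koivisto, "Parent assignment is hard for the MDL, AIC, and NML costs," in *Proc. COLT*, 2006.

[10] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887, 2026.

[11] R. J. Tibshirani and J. Taylor, "Degrees of freedom in lasso problems," *Ann. Statist.*, vol. 40, 2012.

[12] Q. Zhou, "Monte Carlo simulation for lasso-type problems by estimator augmentation," *J. Amer. Statist. Assoc.*, vol. 109, 2014.

[13] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[14] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.

[15] D. Applegate and R. Kannan, "Sampling and integration of near log-concave functions," in *Proc. STOC*, 1991.

[16] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

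[17] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.

[18] A. Sly, "Computational transition at the uniqueness threshold," in *Proc. FOCS*, 2010.

[19] A. Galanis, A. Kalavasis, and A. V. Kandiros, "On sampling from Ising models with spectral constraints," in *Proc. APPROX/RANDOM*, 2024.

[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

## Appendix A: Proof of Theorem 2(b)

*1. Equalizing the Column Norms.* By Proposition 3 and Lemma 4, there is a bounded polyhedral switch

$$Q=\{r\in\mathbb R^d:|\langle u_j,r\rangle|\le h_j\text{ for all }j\},\qquad|u_j|=1 .$$

Choose an integer $\ell$ larger than every $h_j$ and than $\max_Q|r|$. Choose $\alpha_j\in(0,\pi/2)$ with $\ell(1-\sin\alpha_j)/\cos\alpha_j=h_j$. Define $Q_n\subset\mathbb R^d\times\mathbb R^n$ by the constraints

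$$|r_1|\le\ell,\qquad|w|\le\ell,\qquad\cos\alpha_j\,|\langle u_j,r\rangle|+\sin\alpha_j\,|w|\le\ell\quad\text{for all }j .$$

Then $Q_n=Q(\mathcal A)$ for a compact subset $\mathcal A\ni e_1/\ell$ of the sphere of radius $1/\ell$. Also $Q_n\supseteq Q_n':=Q\times\ell\mathbb B_n$.

*2. $Q_n$ Is a Switch for Large $n$.* Write the data as $(y,y')$ and put $\rho=|y'|$. The potentials of $Q_n$ and $Q_n'$ are functions of $(y,\rho)$ that do not depend on $n$. By monotonicity of $U_1$, (3) and boundedness, the ratio $\exp(U_\tau^{Q_n'}-U_\tau^{Q_n})$ is bounded above uniformly in $n$.

Fix $y$ and write $y-\Pi_Qy=\sum_jb_j(\pm u_j)$ with $b_j\ge0$, using the outer normals of the tight constraints. If $\rho\ge\ell+\sum_jb_j\tan\alpha_j$, then

$$(y-\Pi_Qy,\ \rho-\ell)=\sum_j\frac{b_j}{\cos\alpha_j}(\pm\cos\alpha_j\,u_j,\ \sin\alpha_j)+b'(0,1)$$

with $b'\ge0$. These are the optimality conditions for the projection onto $Q_n$. So for such $\rho$ the two projections, and hence the two potentials, coincide.

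Under $\pi_\tau^{Q_n'}$, the variable $y$ has the fixed law $\pi_\tau^Q$. The density of $\rho$ is proportional to $\rho^{n-1}$ times a fixed positive function, so $\rho\to\infty$ in probability. The projections therefore coincide with probability tending to $1$. Since the density ratio is bounded, the law of $x$ under $\pi_\tau^{Q_n}$ converges in total variation to its law under $\pi_\tau^Q$. As $|x|\le\ell$, the body $Q_n$ is a switch for large $n$.

*3. A Square Design.* By Lemma 4, we may replace $\mathcal A$ by a finite subset that contains $e_1/\ell$ and has $P_0\ge d+n$ elements. Append zero rows to obtain a $P_0\times P_0$ matrix. This multiplies the body by a Euclidean space and leaves the law of $x$ unchanged.

Rational points are dense in the sphere of radius $1/\ell$. Keeping $e_1/\ell$ fixed, perturb the other columns to rational points of this sphere so that the resulting matrix $X_0$ is invertible. By Lemma 4 again, $Q(X_0)$ is a switch.

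*4. The Reduction.* Use the designs $\ell X_G$ and $\ell X_\emptyset$ with $\lambda=\ell$, $R=1/\ell$ and $\sigma^2=1/\tau$. Each column of $X_\emptyset$ has at most one nonzero entry among the coordinates on which $M$ acts. Since $M$ has unit columns, both designs have unit columns.

They have at most $4P_0$ nonzero entries in each row and column, and condition number at most four times that of $X_0$. By (2) and Proposition 2, error $\gamma\theta\Lambda N/P_0$ is NP-hard. ∎

## Appendix B: Proof of the Lower Bound in Theorem 3

*1. An Explicit Polytope.* Use (7) with

$$K_i=[-1,1]^{n_i},\quad(a_1,a_2)=(1,2),\quad n_i=l_in,\quad\eta=1/\lceil\sqrt{n_1+n_2}\rceil,\quad L=T,$$

where $l_1,l_2$ are positive integers fixed below. For $\tau\in[1/2,2]$ we have $\Lambda_0\le\Lambda\le2T^2$. Eliminating $t$ shows that $(x,u,u')\in Q$ exactly when, for all $i,j$,

$$|x|\le L,\qquad|u_j'|\le2,\qquad|u_i|+\eta|x|/L\le1+\eta,\qquad|u_i|+|u_j'|\le3 .$$

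Thus $Q=Q(X_0)$ for an explicit rational matrix with $O(n)$ rows and $O(n^2)$ columns.

*2. The Derivatives.* For the $i$th block of $w$, define the nonincreasing functions

$$k_i(\rho)=\#\{j:|w_{ij}|>\rho\},\qquad\zeta_i(\rho)=\sum_j(|w_{ij}|-\rho)_+ .$$

With $\rho_1=1+\eta t$ and $\rho_2=2-\eta t$,

$$\phi_w'(t)=\eta\,[\zeta_1(\rho_1)-\zeta_2(\rho_2)],\qquad g_w'(t)=(\tau-1)\,\eta\,[\rho_1k_1(\rho_1)-\rho_2k_2(\rho_2)],\tag{14}$$

where the second identity holds for almost every $t$. For all $w$, this gives $|g_w'|=O(\sqrt n)$ and $\phi_w'(0)-\phi_w'(1)\le\eta^2(n_1+n_2)\le1$.

*3. The Block Sizes.* Under $\mu$ the coordinates are independent. A coordinate of block $i$ exceeds $a_i$ in modulus with some probability $q_i(\tau)>0$, and its excess is then exponential with mean $1/a_i$. Put $\nu_i=l_iq_i(1)$. Fix $l_1,l_2$ so that

$$\nu_1>2\nu_2\ \text{ for the sign }+,\qquad\nu_2/2<\nu_1<2\nu_2\ \text{ for the sign }- .$$

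At $\tau=1$ and $t=0$, the two brackets in (14) have means $n(\nu_1-\nu_2/2)$ and $n(\nu_1-2\nu_2)$. The first is positive, and the second has the chosen sign.

*4. The Switch Property.* The means of $k_i(\rho)/n$ and $\zeta_i(\rho)/n$ are continuous in $(\tau,\rho)$ and do not depend on $n$. Fix a small constant $\xi>0$. Let $\Omega$ be the event that the eight sums $k_i(a_i\pm\xi)$ and $\zeta_i(a_i\pm\xi)$ are all within $\xi n$ of their means.

The summands have exponential tails, uniformly in $\tau\in[1/2,2]$. Chernoff's bound gives $\mu(\Omega^c)\le e^{-c_2n}$ for large $n$, with $c_2>0$ absolute.

Suppose $\eta\le\xi$ and $|\tau-1|\le\xi$, with $\tau-1$ of the chosen sign. If $\xi$ is small enough, monotonicity in $\rho$ shows that on $\Omega$ both brackets in (14) keep their signs and have size $\Theta(n)$ for all $t$. Lemma 3 therefore applies with $H=\Theta(\sqrt n)$ and $\kappa=\Theta(|\tau-1|\sqrt n)$. By (8), there is an absolute $c_3$ such that $Q$ is a switch whenever $n$ is large and

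$$c_3\frac{\log n}{\sqrt n}\le|\tau-1|\le\xi.\tag{15}$$

*5. The Reduction.* We may assume $\omega>0$. Choose a rational $\chi>0$ with $\omega<1/(1+\chi)<1-2\alpha$. Given a graph on $m$ vertices, put $n=\lceil m^\chi\rceil$, so that $N=m(1+n_1+n_2)=\Theta(m^{1+\chi})$. Take $\tau=1\pm1/\lceil N^\alpha\rceil$, $\lambda=R=1$ and $\sigma^2=1/\tau$.

Then $|\tau-1|\sqrt n=\Theta(m^{\chi/2-\alpha(1+\chi)})$, and this exponent is positive. So (15) holds for large $m$. The designs $X_G$ and $X_\emptyset$ are computable in polynomial time. Proposition 2 tolerates error $\gamma\theta\Lambda m\ge2m$, which exceeds $N^\omega$ for large $m$. ∎
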